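# A short proof of the deadline exponent gain of coded convolution under shifted Weibull delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convolution of two vectors of lengths $N_1=\Theta(N_2)$ on $P$ processors whose computation times are independent and shifted Weibull with a fixed shape. Dutta, Cadambe and Grover showed that encoding one vector multiplies the exponent of the probability of missing a large deadline by $\Omega(\sqrt P)$. Their proof estimates a binomial tail for each strategy and divides the resulting exponents. Under the same assumptions, we obtain the same bound by comparing the two strategies directly. If the uncoded strategy misses a deadline $t$ with probability $p$, then the coded strategy misses the deadline $4t$ with probability at most $p^d$, where $d=\frac32\sqrt{PN_1/N_2}+1$. Taking logarithms gives the theorem. This inequality counts processor time only and assumes that the lengths divide evenly. It holds at every deadline and for arbitrary independent multiplicative delays.

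## I. Introduction

Convolution is a basic step in filtering, in numerical analysis and in machine learning. A long convolution splits into short ones that can run in parallel, but a single slow processor, or straggler, can then make the whole computation late. Dutta, Cadambe and Grover [1] proposed to encode the pieces of one vector with a maximum distance separable (MDS) code. Their main result [1, Section VI, Theorem 4] concerns vectors of comparable lengths and $P$ processors with independent shifted Weibull times of fixed shape. It states that coding improves the exponent of the failure probability by a factor $\Omega(\sqrt P)$.

In this paper we prove that result without evaluating the failure probability of the coded strategy. There are two contributions.

1. We bound the coded failure probability by a power of the uncoded one at a rescaled deadline (Theorem 1). The bound concerns processor time and evenly dividing lengths. Its only probabilistic assumption is that each processor multiplies its workload by an independent random factor.
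2. We deduce the theorem of [1], with its constant, by taking a logarithm (Theorem 2). The Appendix removes the divisibility conditions, which [1] leaves implicit, at the cost of a smaller constant.

The idea is as follows. The uncoded strategy fails when there is one straggler, and the coded strategy fails only when there are at least $d$. Inspect the processors in order. Each time a straggler is found, the chance of finding another is at most the chance of finding one at the outset. That chance is exactly the uncoded failure probability.

The closest earlier work is the proof in [1], and we know of no shorter published one. It bounds the failure probability by a binomial sum, rewrites the sum in terms of odds, isolates the dominant term, and evaluates a limit after substituting the Weibull distribution. It also uses fast polynomial evaluation and interpolation to justify neglecting the encoder and decoder. None of these steps is needed here. The strategy, its straggler tolerance and the choice of piece length are all from [1]. MDS-coded computation with run times that scale with the workload was studied earlier in [2]. Polynomial codes [3], [4] tolerate more stragglers by encoding both vectors, so they form a different strategy from the one in the theorem. Large deviation and union bounds for another coded system appear in [5]. Our probabilistic step, inequality (7), is classical. It is a special case of the van den Berg–Kesten inequality [6], and we include its one-line proof. Our contribution is to use it to compare the two strategies.

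## II. Assumptions and Problem Formulation

Real vectors $\boldsymbol a$ and $\boldsymbol x$, of lengths $N_1$ and $N_2$, are to be convolved on $P$ processors. Put

$$
s_0=\sqrt{\frac{N_1N_2}{P}},\qquad m=\frac{N_1}{s_0}=\sqrt{\frac{PN_1}{N_2}},\qquad n=\frac{N_2}{s_0},
$$

so that $mn=P$.

**Assumption:** Throughout, $s_0\ge1$ and $2s_0\le\min\{N_1,N_2\}$. The first condition says that pieces of length $s_0$ are nonempty. The second is the standing assumption of [1]. Outside the Appendix we also take lengths to divide evenly, as [1] does: $s_0$ is an integer, and $m$ and $n$ are even integers.

**Computation times:** Convolving two vectors of length $s$ requires work $c(s)=2Cs\log(2s)$, where $C>0$ is a constant. Processor $i$ does this work in time $c(s)X_i$. The factors $X_1,\dots,X_P$ are independent and nonnegative, and their distributions do not depend on $s$. The shifted Weibull model of [1] is the case

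$$
\Pr(X_i>y)=q(y):=e^{-(\mu(y-1))^\alpha}\qquad(y\ge1), \tag{1}
$$

with $\mu,\alpha>0$. Given a level $y$, call processor $i$ *slow* if $X_i>y$, and let $Z(y)$ be the number of slow processors. For every piece length $s$, the slow processors are exactly those unfinished at time $c(s)y$.

### Problem Formulation

Let $P^f(t)$ be the probability that a strategy is still waiting for processor outputs at time $t$. Under (1), its *failure exponent* is

$$
E=\liminf_{t\to\infty}\frac{-\ln P^f(t)}{t^\alpha}.
$$

This is the leading coefficient studied in [1], with the sign reversed. We want a lower bound on the ratio of the coded exponent to the uncoded one.

**Comment:** Suppose that encoding and reconstruction add a deterministic time $D$, which may depend on $N_1,N_2,P$ and $s$. This replaces $P^f(t)$ by $P^f(t-D)$. Since $(t-D)^\alpha/t^\alpha\to1$, the exponent is unchanged, so no estimate of $D$ is required.

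## III. The Naive Uncoded Strategy

Cut $\boldsymbol a$ and $\boldsymbol x$ into consecutive pieces $\boldsymbol a_1,\boldsymbol a_2,\dots$ and $\boldsymbol x_1,\boldsymbol x_2,\dots$ of a common length $s$. By bilinearity, $\boldsymbol a*\boldsymbol x$ is the sum of the vectors $\boldsymbol a_i*\boldsymbol x_j$, each shifted by $(i+j-2)s$.

The uncoded strategy takes $s=s_0$ and gives one of the $mn=P$ short convolutions to each processor. It waits for all of them, so

$$
P^f_{\rm unc}\big(c(s_0)y\big)=\Pr\big(Z(y)\ge1\big). \tag{2}
$$

Under (1), the right side lies between $q(y)$ and $Pq(y)$. Hence the uncoded exponent is a true limit, and it is positive and finite:

$$
E_{\rm unc}=\big(\mu/c(s_0)\big)^\alpha. \tag{3}
$$

## IV. The Coded Convolution Strategy

### A. An $(N_1,N_2,P,s)$ Coded Convolution

We recall the construction of [1]. Call an integer $s>s_0$ *admissible* if

$$
k=\frac{N_1}{s},\qquad J=\frac{N_2}{s},\qquad h=\frac PJ
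$$

are integers. Then $h/k=(s/s_0)^2>1$. Split the processors into $J$ groups of size $h$, and fix distinct reals $g_1,\dots,g_h$. Processor $l$ of group $j$ computes

$$
\Big(\sum_{i=1}^k g_l^{\,i-1}\boldsymbol a_i\Big)*\boldsymbol x_j=\sum_{i=1}^k g_l^{\,i-1}\,(\boldsymbol a_i*\boldsymbol x_j).
$$

This is the value at $g_l$ of a polynomial of degree less than $k$. Any $k$ outputs of group $j$ therefore determine all its coefficients $\boldsymbol a_i*\boldsymbol x_j$. The decoder waits for $k$ outputs from each group, and then shifts and adds as in Section III.

While the decoder is waiting, some group has at least

$$
d=h-k+1 \tag{4}
$$

unfinished processors. Thus

$$
P^f_{\rm cod}\big(c(s)y\big)\le\Pr\big(Z(y)\ge d\big). \tag{5}
$$

### B. Comparison with the uncoded strategy

**Theorem 1.** *In the setting of Section II, let the independent factors $X_1,\dots,X_P$ have arbitrary distributions. Let $s$ be admissible, and put $\rho=c(s)/c(s_0)$. Then for every $t>0$,*

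$$
P^f_{\rm cod}(\rho t)\le P^f_{\rm unc}(t)^{\,d}. \tag{6}
$$

*Proof:* Take $y=t/c(s_0)$ and write $Z=Z(y)$. Let $A_i$ be the event that $i$ is the smallest index of a slow processor. These events partition $\{Z\ge1\}$, and $A_i$ is independent of $X_{i+1},\dots,X_P$. So for every integer $r\ge1$,

$$
\begin{aligned}
\Pr(Z\ge r+1)&=\sum_{i=1}^P\Pr(A_i)\,\Pr(\text{at least $r$ processors after $i$ are slow})\\
&\le\Pr(Z\ge1)\,\Pr(Z\ge r).
\end{aligned} \tag{7}
$$

Hence $\Pr(Z\ge d)\le\Pr(Z\ge1)^d$. Together with (2) and (5), this gives (6). ∎

## V. Asymptotic Analysis of Exponents

We can now derive the main theorem of [1].

**Theorem 2.** *In the setting of Section II, with the shifted Weibull model (1), the $(N_1,N_2,P,s)$ Coded Convolution with $s=2\sqrt{N_1N_2/P}$ satisfies*

$$
\frac{E_{\rm cod}}{E_{\rm unc}}\ \ge\ \frac1{4^\alpha}\left(\frac32\sqrt{\frac{PN_1}{N_2}}+1\right).
$$

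*In particular, if $N_1=\Theta(N_2)$ and $\alpha>0$ is fixed, the ratio is $\Omega(\sqrt P)$ and tends to infinity with $P$.*

*Proof:* Take logarithms in (6), divide by $-(\rho t)^\alpha$, and let $t\to\infty$. This gives

$$
E_{\rm cod}\ge\frac d{\rho^\alpha}\,E_{\rm unc}. \tag{8}
$$

The length $s=2s_0$ is admissible, with $k=m/2$, $J=n/2$ and $h=2m$. So $d=\frac32m+1$. Also $\rho=2\log(4s_0)/\log(2s_0)\le4$, because $s_0\ge1$. By (3) we may divide (8) by $E_{\rm unc}$, and the claim follows. ∎

**Comment:** Theorem 2 does not need a converse, but (8) is an equality for every admissible $s$. The decoder must wait whenever $d$ specified processors of the first group are slow. Under (1), with $y=t/c(s_0)\ge1$, this gives

$$
P^f_{\rm cod}(\rho t)\ \ge\ q(y)^d\ \ge\ P^{-d}\,P^f_{\rm unc}(t)^{\,d}.
$$

Combined with (6), it shows that $E_{\rm cod}$ is a true limit and that $E_{\rm cod}/E_{\rm unc}=d/\rho^\alpha$. Moreover, $d\le h=ms/s_0$ and $\rho\ge s/s_0>1$. For $\alpha\ge1$ the ratio is therefore at most $m=\sqrt{PN_1/N_2}$. In that range, and with this decoder, no admissible $s$ improves the order in Theorem 2.

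## VI. Discussion

The gain comes from two facts. Doubling the piece length costs at most a factor $4$ in time, and it raises the number of stragglers needed for failure from $1$ to $d=\frac32m+1$. The Weibull model serves only to turn the factor $4$ in time into a factor $4^\alpha$ in the exponent.

The standard union bound over sets of $d$ processors would also suffice for Theorem 2. Under (1), it gives (6) with an extra factor $\binom Pd$, which drops out in the limit. Inequality (7) avoids that factor, so Theorem 1 is informative at moderate deadlines too. For example, take $s=2s_0$ and count processor time only. If the uncoded strategy meets a deadline $t$ with probability at least $1/2$, then the coded strategy meets $4t$ with probability at least $1-2^{-d}$. This holds even when the independent factors $X_i$ are heavy-tailed or differently distributed.

## Appendix: Lengths That Do Not Divide Evenly

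Let $N_1,N_2,P$ be any positive integers with $s_0\ge1$ and $2s_0\le\min\{N_1,N_2\}$. Now $s_0,m,n$ are real numbers, with $m,n\ge2$. Both strategies pad the vectors with zeros and leave spare processors idle.

**Theorem 3.** *Assume these conditions and the shifted Weibull model (1). Let the uncoded strategy use any positive integer piece length $u$ with $\lceil N_1/u\rceil\lceil N_2/u\rceil\le P$. Then Coded Convolution with $s=\lceil2s_0\rceil$ satisfies*

$$
\frac{E_{\rm cod}}{E_{\rm unc}}\ge\frac1{4\cdot9^\alpha}\sqrt{\frac{PN_1}{N_2}}.
$$

*Proof:* The condition on $u$ forces $u\ge s_0$. The argument for (3) gives

$$
E_{\rm unc}=\big(\mu/c(u)\big)^\alpha\le\big(\mu/c(s_0)\big)^\alpha.
$$

For the coded strategy, take

$$
k=\Big\lceil\frac{N_1}s\Big\rceil<\frac m2+1,\qquad
J=\Big\lceil\frac{N_2}s\Big\rceil<\frac n2+1\le n,\qquad
h=\Big\lfloor\frac PJ\Big\rfloor>m-1.
$$

The integer $d=h-k+1$ exceeds $m/2-1\ge0$. So $d\ge1$, which means that $h\ge k$ and the strategy is well defined. Also $2d\ge d+1>m/2$, so $d>m/4$.

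The proofs of (5) and (7) apply unchanged. For $y\ge1$ they give

$$
P^f_{\rm cod}\big(c(s)y\big)\le\Pr\big(Z(y)\ge1\big)^d\le\big(Pq(y)\big)^d,
$$

and hence $E_{\rm cod}\ge d\,(\mu/c(s))^\alpha$. Finally, $s\le3s_0$ and $6s_0\le(2s_0)^3$, so $c(s)\le9c(s_0)$. Therefore $E_{\rm cod}/E_{\rm unc}\ge d/9^\alpha>m/(4\cdot9^\alpha)$. ∎
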